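# Smallest Poll Sets for Direct Search on a Merit Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stationarity results for direct search on the $\ell_1$ merit function assume either that the limit directions are dense or that they generate a cone which cannot be computed without derivatives. We ask how small a set of directions can be if it is fixed in advance and must serve every smooth problem in $\mathbb{R}^n$ with at most $m$ active constraints, $1\le m<n$.

Suppose that all constraints are relaxable. A closed set containing generators for all such cones has at least the $m$-dimensional measure of $n-m+1$ hemispheres, and this bound is sharp. For stationarity alone, one great $m$-sphere and a countable set suffice, and no closed set of smaller measure does. Both values are also determined under unrelaxable linear constraints.

For fixed $m$, Lipschitz gradients, bounded constraint gradients, and no unrelaxable constraints, the number of directions needed for a failed poll with a small step to certify $\epsilon$-stationarity is of exact order $n\epsilon^{-m}$. A net of the sphere needs order $\epsilon^{1-n}$. The case $m=1$ determines the order of the minimal spherical dispersion. If a poll step may be followed by $r\le m$ correction steps of free lengths, the exponent of $1/\epsilon$ becomes $(m-r)/(r+1)$.

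**Keywords:** Derivative-free optimization, direct-search methods, constraints, merit function, positive spanning sets, cosine measure, spherical dispersion.

## 1 Introduction

We are concerned with the problem

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in\Omega_{nr},\quad c_i(x)\le 0,\ i\in\mathcal I,\end{array}\tag{1}$$

where only values of $f$ and of the finitely many $c_i$ can be computed. The constraints $c_i\le0$ are relaxable, meaning that trial points may violate them. The set $\Omega_{nr}$ of unrelaxable constraints is here a polyhedron with nonempty interior, possibly $\mathbb R^n$. Gratton and Vicente [16] proposed a direct-search method that discards points outside $\Omega_{nr}$ and judges the others by the merit function

$$M(x)=f(x)+\mu g(x),\qquad g(x)=\sum_{i\in\mathcal I}\max(c_i(x),0),\tag{2}$$

with a restoration phase as a safeguard.

Their optimality results rest on one of two hypotheses about the limits of the poll directions. In [16, Theorem 4.4] these limits are dense among the unit vectors of a certain cone. In [16, Theorem 7.2], for smooth data and $\Omega_{nr}=\mathbb R^n$, they contain positive generators of

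$$\{v:\ \nabla c_i(x_*)^\top v\le0\ \text{ whenever } c_i(x_*)=0\}.\tag{3}$$

Neither cone is known to the algorithm, so the evident way to meet either hypothesis is to aim at the whole sphere. Without constraints, however, $n+1$ directions suffice [9]. We ask what lies in between. How large must a set of directions be if it is to work for every cone (3) with at most $m$ active constraints?

When the geometry is known, the poll set can be made to conform to it. Lewis and Torczon [20] did so for linear constraints, and Bogani, Gasparo, and Papini [5] for functions with known kinks. It is also classical that a direction satisfying $m$ homogeneous linear equations decomposes into solutions with at most $m+1$ nonzero entries [23].

When the geometry is unknown, the standard remedy is density in the sphere. It is used with the extreme barrier [1, 28], the progressive barrier [2, 3], and exact penalty functions [13]. The recent quantitative versions, which cover general Lipschitz functions, are exponential in $n$. The bound of Palmieri, Rinaldi, and Shashaani [21] on tested points carries a factor $\epsilon^{1-n}$, and the exploration bound of Greenstein and Hallak [17] is exponential as well.

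For $m=1$, the finite version of our question is a known geometric problem: how many points are needed to meet every spherical slice of relative area $\delta$? Rote and Tichy [24] obtained the order $1/\delta$ in fixed dimension. Prochno and Rudolf [22] obtained the upper bound $O((n/\delta)\log(1/\delta))$ by random sampling. We know of no earlier treatment of general $m$ over the reals. Over a field with $q$ elements the analogous objects are strong blocking sets, whose least size for fixed $m$ has order $nq^m$ [4].

In this paper we answer the question in the limit and at finite accuracy. In the limit, the necessary and sufficient dimension of a closed set of directions is $m$, and we compute the least $m$-dimensional measure for every polyhedral tangent cone of $\Omega_{nr}$ (Theorems 3.1 and 3.2). In particular, density is unnecessary whenever $m<n-1$.

At finite accuracy we take $\Omega_{nr}=\mathbb R^n$ and introduce a cosine measure of order $m$, with a tolerance $\epsilon\le1$. The least size of a set for which it is positive lies between $n(C_0/\epsilon)^m$ and $n(C_1/\epsilon)^m$, with absolute constants $C_0,C_1>0$ (Theorems 4.1 and 4.2). For $m=1$ this removes the logarithm from [22]. Our lower bounds concern directions chosen in advance. They do not apply to methods that construct directions from function values, for instance by finite differences.

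Section 2 identifies the sets of directions that the merit function requires. Their measure is computed in Section 3, and finite sets are treated in Section 4. Section 5 translates the finite results into stationarity and complexity bounds. Section 6 examines the effect of restoration steps, and Section 7 concludes. Appendix A states the tools taken from integral geometry and probability.

## 2 Sets of directions for $m$ constraints

Throughout, $1\le m\le n-1$ and $\mu>0$ is fixed. Norms are Euclidean for vectors and spectral for matrices, unless indicated otherwise. Poll directions belong to the unit sphere $\mathbb S$ of $\mathbb R^n$. The letter $K$ denotes a polyhedral cone with nonempty interior, which will be the tangent cone to $\Omega_{nr}$ at a limit point.

Let $\rho$ be a positive function with $\rho(\alpha)/\alpha\to0$ as $\alpha\downarrow0$. A poll at $x\in\Omega_{nr}$, with step size $\alpha$ and directions $D$, is said to *fail* if

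$$M(x+\alpha d)\ \ge\ M(x)-\rho(\alpha)\quad\text{for all } d\in D \text{ with } x+\alpha d\in\Omega_{nr}.\tag{4}$$

The Main algorithm of [16] uses a more elaborate test. With $\mu$ as its threshold penalty parameter and a constant $C>1$, a trial point $y\in\Omega_{nr}$ causes a move or a call to Restoration exactly when

(a) $g(y)<g(x)-\rho(\alpha)$ and $g(x)>C\rho(\alpha)$, or

(b) $f(y)+\mu' g(y)<f(x)+\mu' g(x)-\rho(\alpha)$, where $\mu'=\max\{\mu,\,[f(y)-f(x)]/[C\rho(\alpha)]\}$.

The next lemma shows that what we prove about failed polls applies to that algorithm.

**Lemma 2.1** *If no poll point satisfies (a) or (b), then the poll fails. The converse holds when $g(x)=0$.*

**Proof.** Let $y$ satisfy neither condition. If $\mu'=\mu$, the inequality in (4) is the negation of (b). If $\mu'>\mu$, then $f(y)-f(x)>\mu C\rho(\alpha)$, while the negation of (a) gives $g(x)-g(y)\le C\rho(\alpha)$. Hence $M(y)>M(x)$.

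Conversely, let $g(x)=0$. Then (a) is impossible, and (4) gives $f(y)+\mu'g(y)\ge M(y)\ge f(x)-\rho(\alpha)$. $\square$

We study two properties of a possibly infinite set of directions.

**Definition 2.1** *Let $D\subseteq K\cap\mathbb S$.*

*The set $D$ is $m$-generating for $K$ if, for all $w_1,\dots,w_m\in\mathbb R^n$, it contains a finite set of positive generators of the cone $\{v\in K: w_i^\top v\le0,\ i=1,\dots,m\}$.*

*The set $D$ is $m$-spanning for $K$ if every system $a_i^\top v<0$, $i=0,\dots,m$, that has a solution in $K$ has one in $D$.*

The first property is the generator hypothesis of [16, Theorem 7.2], imposed for all problems at once. The second says that $D$ contains a strictly feasible descent direction whenever there is one, which is what an extreme barrier needs. The merit function has more descent directions than the barrier, yet it needs exactly the same sets.

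**Proposition 2.1** *The following are equivalent for $D\subseteq K\cap\mathbb S$, and they hold if $D$ is $m$-generating.*

*(i) $D$ is $m$-spanning for $K$.*

*(ii) For every linear map $A:\mathbb R^n\to\mathbb R^{m+1}$, the set $\{tAd: t\ge0,\ d\in D\}$ is dense in $AK$.*

*(iii) Every function of the form*

$$\ell(x)=a^\top x+\mu\sum_{i=1}^m\max(w_i^\top x,0)\tag{5}$$

*that is nonnegative on $D$ is nonnegative on $K$.*

**Proof.** Assume (i), and let $v\in K$ with $Av\ne0$. There are arbitrarily narrow open cones around $Av$ defined by $m+1$ strict linear inequalities. By (i), each contains some $Ad$ with $d\in D$. This gives (ii).

Next, (ii) implies (iii), because $\ell$ is a continuous, positively homogeneous function of $m+1$ linear forms.

Assume (iii). Let $v\in K$ solve $a_i^\top v<0$, $i=0,\dots,m$, and rescale the $a_i$ so that $a_i^\top v=-1$. The function

$$\ell(x)=a_0^\top x+\sum_{i=1}^m|(a_i-a_0)^\top x|\ \ge\ \max_{0\le i\le m}a_i^\top x\tag{6}$$

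has the form (5), with $w_i=2(a_i-a_0)/\mu$ and $a=a_0-\sum_i(a_i-a_0)$. Since $\ell(v)=-1$, some $d\in D$ has $\ell(d)<0$, and this $d$ solves the system. Thus (i) holds.

Finally, let $D$ be $m$-generating, and keep the same $v$, $a_i$, and $w_i$. Since $w_i^\top v=0$, the vector $v$ is a nonnegative combination of elements $d\in D$ with $w_i^\top d\le0$ for all $i$. One of them has $a_0^\top d<0$, and then $a_i^\top d\le a_0^\top d<0$ for all $i$. $\square$

Consider a sequence of failed polls $(x_k,\alpha_k,D_k)$ with $x_k\to x_*$ and $\alpha_k\to0$. Its *refining directions* are the limit points of directions $d_k\in D_k$ with $x_k+\alpha_kd_k\in\Omega_{nr}$. We write $M^\circ$ and $\partial M$ for the Clarke derivative and subdifferential [7].

**Theorem 2.1** *(i) Let $K$ be the tangent cone to $\Omega_{nr}$ at the limit $x_*$ of such a sequence. Assume that $M$ is Lipschitz continuous near $x_*$ and that $\partial M(x_*)$ has affine dimension at most $m$. If the refining directions contain an $m$-spanning set for $K$, then $M^\circ(x_*;v)\ge0$ for all $v\in K$.*

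*The assumptions on $M$ hold if $f$ and the $c_i$ are continuously differentiable and at most $m$ of the $c_i$ vanish at $x_*$. In that case $x_*$, if feasible, is a KKT point of (1).*

*(ii) Let $D\subseteq\mathbb S$ be such that $D\cap K$ is not $m$-spanning for $K$. Then there is a strictly convex quadratic program, with $\Omega_{nr}=K$ and $m$ relaxable constraints, for which the origin is feasible and not optimal, and every poll at the origin with directions from $D$ fails.*

**Proof.** (i) Dividing (4) by $\alpha_k$ and using Lipschitz continuity gives $M^\circ(x_*;d)\ge0$ for each refining direction $d$. The function $M^\circ(x_*;\cdot)$ is the support function of $\partial M(x_*)$, whose linear span has dimension at most $m+1$. It is therefore a continuous, positively homogeneous function of $m+1$ linear forms, and Proposition 2.1(ii) applies.

For smooth data,

$$\partial M(x_*)\subseteq\nabla f(x_*)+\mu\sum_{c_i(x_*)>0}\nabla c_i(x_*)+\sum_{c_i(x_*)=0}[0,\mu]\,\nabla c_i(x_*),$$

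which bounds the dimension. By separation, the conclusion says that $-\partial M(x_*)$ meets the polar of $K$. At a feasible point this gives the KKT conditions.

(ii) Take a system with a solution $v\in K$ and none in $D\cap K$, and form $\ell$, $a$, and $w_i$ as in (6). Then $\ell\ge0$ on $D\cap K$. For $f(x)=a^\top x+\|x\|^2/2$ and $c_i(x)=w_i^\top x$ we have $M(x)=\ell(x)+\|x\|^2/2$, so all the polls fail. Since $w_i^\top v=0$ and $a^\top v=-1$, the vector $v$ is a feasible descent direction. $\square$

The hypothesis on refining directions can be enforced by design. Let $D$ be $m$-spanning for $K$, and let $D_k$ contain a finite $\delta_k$-net of $D$ made of points of $D$, with $\delta_k\to0$. Because $\Omega_{nr}$ is a polyhedron, the corresponding trial points lie in $\Omega_{nr}$ for large $k$. Every element of $D$ is then a refining direction.

## 3 Size of the set of refining directions

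Refining directions form a closed set, so we now measure closed sets with the properties of Definition 2.1. Let $\mathcal H^m$ be the $m$-dimensional Hausdorff measure, and let $\omega_m$ be the measure of the unit sphere of $\mathbb R^{m+1}$. If $T$ is a uniformly random subspace of codimension $m$, then every closed $D\subseteq\mathbb S$ satisfies (see Appendix A)

$$\mathcal H^m(D)\ \ge\ \frac{\omega_m}{2}\ \mathbb E\,|D\cap T|.\tag{7}$$

Counting points in sections is the method used by Schneider [25] and Burton [6] for skeletons of convex bodies.

Let $L=K\cap(-K)$ and $p=\dim L$. Let $q$ be the number of extreme rays of the pointed cone $K_0=K\cap L^\perp$. When $p\le m$, let $\Sigma$ be the set of unit vectors lying in faces of $K$ of dimension $m+1$.

**Lemma 3.1** *Let $D$ be closed and $m$-spanning for $K$.*

*(i) If $T$ has codimension $m$ and $a^\top v<0$ for some $v\in K\cap T$, then $a^\top d\le0$ for some $d\in D\cap T$.*

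*(ii) If $p\le m$, then $\Sigma\subseteq D$.*

**Proof.** (i) Let $w_1,\dots,w_m$ span $T^\perp$. By Proposition 2.1, for each $t>0$ some $d_t\in D$ satisfies $a^\top d_t+t\sum_i|w_i^\top d_t|<0$. Take a limit point as $t\to\infty$.

(ii) Let $v$ be a unit vector in a face $F$ of dimension $m+1$. Choose $h$ with $h^\top x\ge0$ on $K$ and $F=K\cap h^\perp$. Let $T$ be the orthogonal complement of $\operatorname{span}(F)\cap v^\perp$. Part (i), with $a=th-v$, gives $d_t\in D\cap T$ such that $0\le t\,h^\top d_t\le v^\top d_t$. A limit point $d$ as $t\to\infty$ lies in $F\cap T\subseteq\mathbb Rv$ and has $v^\top d\ge0$. Hence $d=v$. $\square$

### 3.1 Results on generating sets

**Theorem 3.1** *The infimum of $\mathcal H^m(D)$ over closed $m$-generating sets for $K$ equals*

$$\mathcal H^m(\Sigma)\quad\text{if } p\le m,\qquad\qquad (p+q-m+1)\,\frac{\omega_m}{2}\quad\text{if } p>m.$$

*If $p=0$, then $\Sigma$ itself is $m$-generating.*

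**Proof.** We start with the lower bound. For $p\le m$ it follows from Lemma 3.1(ii), so let $p>m$.

Write $T=\{x: w_i^\top x=0,\ i=1,\dots,m\}$. The cone $K\cap T$ is a face of $\{v\in K: w_i^\top v\le0,\ i=1,\dots,m\}$, so it is generated by elements of $D\cap T$. For almost every $T$ we have $T+L=\mathbb R^n$. In that case the orthogonal projection onto $L^\perp$ maps $K\cap T$ onto $K_0$, and $L\cap T$ has dimension $p-m\ge1$.

Since $K_0$ is pointed, the generators that project to zero must positively span $L\cap T$. There are at least $p-m+1$ of them. In addition, each extreme ray of $K_0$ must contain the nonzero projection of a generator. Thus $|D\cap T|\ge p-m+1+q$, and (7) gives the bound.

For the upper bound, choose a subspace $Z\subseteq L$ of dimension $\min(p,m)$, and choose generators $b_1,\dots,b_\nu$ of $K\cap Z^\perp$ as follows. If $p\le m$, take the vertices of a bounded hyperplane cross-section of $K_0$. If $p>m$, take a minimal positive basis of $L\cap Z^\perp$ and one vector on each extreme ray of $K_0$, so that $\nu=p-m+1+q$.

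Let $B=\operatorname{conv}\{0,b_1,\dots,b_\nu\}$, and let $Q$ be the cube $[-1,1]^{\dim Z}$ in an orthonormal basis of $Z$. For $t\ge1$, the polytope $P_t=B+tQ$ generates $K$. Define $D_t$ as the radial projection onto $\mathbb S$ of the faces of $P_t$ that have dimension at most $m$ and do not contain the origin. This set is closed.

We claim that $D_t$ is $m$-generating. Let $v\in K\setminus\{0\}$ satisfy $w_i^\top v\le0$ for all $i$, and scale $v$ to be the last point of $P_t$ on its ray. The face $\Phi$ having $v$ in its relative interior does not contain the origin, since otherwise the ray would continue in $\Phi$. Now $v$ is a convex combination of vertices of $\Phi\cap\{x:w_i^\top x\le0,\ i=1,\dots,m\}$. Each such vertex lies in a face of $\Phi$ of dimension at most $m$. Indeed, through a relative interior point of a larger face passes a segment of that face on which all the $w_i^\top x$ are constant. There are finitely many faces $\Phi$, so the claim follows.

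The faces of $P_t$ are the sets $F+tF'$, where $F$ and $F'$ are faces of $B$ and $Q$. Consider one of dimension $m$ that avoids the origin. If $F'\ne Q$, then $\dim F'\le m-1$, so $\dim F\ge1$. The face has the same radial projection as $t^{-1}F+F'$. The latter has measure $O(1/t)$ and lies outside the open unit ball, where radial projection is 1-Lipschitz. These faces therefore contribute $O(1/t)$.

If $F'=Q$ and $p\le m$, the face projects into $\Sigma$. If $F'=Q$ and $p>m$, then $F=\{b_j\}$ for some $j$, and the face projects into a hemisphere of $Z+\mathbb Rb_j$, of measure $\omega_m/2$. Letting $t\to\infty$ proves the upper bound. When $p=0$ we have $D_t=\Sigma$. $\square$

For $K=\mathbb R^n$ the value is that of $n-m+1$ hemispheres. Read at $m=0$, this is Davis's count of $n+1$ points. At $m=n-1$ it is the whole sphere. At a vertex of a box the value is $\binom{n}{m+1}2^{-m-1}\omega_m$, so active bounds raise the order from $n$ to $n^{m+1}$.

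Every tangent cone of a box is a union of orthants. Hence the unit vectors with at most $m+1$ nonzero entries contain an $m$-spanning set for all these cones at once.

### 3.2 Results on spanning sets

By Theorem 2.1, stationarity requires only the spanning property. When $p>m$, its cost does not depend on $n$.

**Theorem 3.2** *The minimum of $\mathcal H^m(D)$ over closed $m$-spanning sets for $K$ is attained. It equals $\mathcal H^m(\Sigma)$ if $p\le m$, and $\omega_m$ if $p>m$.*

**Proof.** For $p\le m$ the lower bound is Lemma 3.1(ii). Let $p>m$, let $T$ have codimension $m$, and take a nonzero $e\in L\cap T$. If $|D\cap T|\le1$, there is a vector $a$ with $a^\top e\ne0$ and $a^\top d>0$ for all $d\in D\cap T$. Since $\pm e\in K\cap T$, this contradicts Lemma 3.1(i). Hence $|D\cap T|\ge2$, and (7) gives $\mathcal H^m(D)\ge\omega_m$.

For attainment, Theorem 3.1 covers $p=0$. If $1\le p\le m$, set $Z=L$ and $D^0=\Sigma$. If $p>m$, let $Z$ be a subspace of $L$ of dimension $m+1$ and set $D^0=Z\cap\mathbb S$.

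Let $v_1,v_2,\dots$ be dense in $K$, and put $R_j=j(1+\max_{i\le j}\|v_i\|)$. Let $Z_j$ be a finite $(1/j)$-net of the sphere of radius $R_j$ in $Z$. Define

$$D=D^0\cup\left\{\frac{v_i+z}{\|v_i+z\|}:\ 1\le i\le j,\ z\in Z_j\right\}.$$

The added points lie in $K$, are countable, and accumulate only on $Z\cap\mathbb S\subseteq D^0$. Thus $D$ is closed and $\mathcal H^m(D)=\mathcal H^m(D^0)$. It remains to verify Proposition 2.1(ii) for a given map $A$.

Suppose that $Az_*=0$ for a unit vector $z_*\in Z$. Choose $z_j\in Z_j$ within $1/j$ of $R_jz_*$. Then $A(v_i+z_j)\to Av_i$ for every $i$, which gives density.

Suppose instead that $A$ is injective on $Z$. If $p>m$, then $AZ=\mathbb R^{m+1}$ and we are done. If $p\le m$ and $v\in K$, the polyhedron $\{x\in K:Ax=Av\}$ contains no line, so it has a vertex $v'$. The map $A$ is injective on the span of the smallest face of $K$ containing $v'$. That face has dimension at most $m+1$, so $v'$ is a nonnegative multiple of a point of $\Sigma$. $\square$

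## 4 Size of a finite poll set

No finite set is $m$-spanning, so finite sets require a tolerance. From now on $\Omega_{nr}=K=\mathbb R^n$. For a finite $D\subset\mathbb S$ and $\epsilon>0$, define the *cosine measure of order $m$* by

$$\operatorname{cm}_{m,\epsilon}(D)=\min_{T,\,u}\ \max_{d\in D}\left\{u^\top d-\frac{\operatorname{dist}(d,T)}{\epsilon}\right\},\tag{8}$$

where $T$ ranges over subspaces of codimension $m$ and $u$ over unit vectors of $T$. For $m=0$ the formula gives the usual cosine measure [19]. Here $T$ represents the tangent space of the active constraints, and $u$ a descent direction within it. The second term is the penalty for leaving $T$.

### 4.1 A lower bound

The factor $n$, absent from Theorem 3.2, reappears at finite accuracy. The proof applies Šidák's inequality in the manner of Gluskin [15]. For $m=1$, a lower bound of order $n/\epsilon$ can also be obtained by counting cells of hyperplane arrangements, as in one-bit quantization [18].

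**Theorem 4.1** *If $\kappa=\operatorname{cm}_{m,\epsilon}(D)>0$, then*

$$|D|\ \ge\ \frac{n}{48}\,(9\epsilon)^{-m}\,e^{n\kappa^2/16}.\tag{9}$$

**Proof.** Fix a subspace $V$ of dimension $m+1$. For a unit vector $u\in V$, take $T=\mathbb Ru+V^\perp$ in (8). The projection onto $V$ of some $d\in D$ then makes an angle smaller than $\arctan\epsilon$ with $u$. Thus $|D|$ caps of this angular radius cover the unit sphere of $V$. Each cap is the radial image of a tangent $m$-ball of radius $\epsilon$, so its measure is at most $\epsilon^m\omega_m/2$. Hence $|D|\ge2\epsilon^{-m}$. If $m>n/2$, this implies (9), because $\kappa\le1$ and $ne^{n/16}\le2me^{m/8}\le9^m$.

Now let $m\le n/2$, and suppose that (9) is false. Let $W$ be an $m\times n$ standard Gaussian matrix, and set

$$R=\sqrt{n/8},\qquad s_d=R\left(\kappa+\frac{\|Wd\|}{3\sqrt n\,\epsilon}\right),\qquad \psi(s)=-\log\big(1-e^{-s^2/2}\big)=\sum_{j\ge1}\frac{e^{-js^2/2}}{j}.$$

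We have $s_d^2\ge n\kappa^2/8+\|Wd\|^2/(9\epsilon)^2$, and $Wd$ is standard Gaussian in $\mathbb R^m$. Therefore

$$\mathbb E\,\psi(s_d)\le e^{-n\kappa^2/16}\sum_{j\ge1}\frac1j\left(1+\frac{j}{(9\epsilon)^2}\right)^{-m/2}\le 3\,(9\epsilon)^m e^{-n\kappa^2/16},$$

where we used $\sum_j j^{-3/2}<3$. It follows that $\mathbb E\sum_{d\in D}\psi(s_d)\le n/16$. By Markov's inequality, this sum exceeds $n/8$ with probability at most $1/2$. By (A.1), $\|W\|>3\sqrt n$ with probability at most $e^{-n/2}<1/2$. We may thus fix $W$ of rank $m$ with

$$\sum_{d\in D}\psi(s_d)\le n/8\qquad\text{and}\qquad\|W\|\le3\sqrt n.$$

Let $T=\ker W$, and let $\xi$ be standard Gaussian in $T$. Each $\xi^\top d$ has variance at most one, so $\mathbb P(|\xi^\top d|\le s_d)\ge e^{-\psi(s_d)}$. Šidák's inequality gives

$$\mathbb P\big(|\xi^\top d|\le s_d\ \text{ for all } d\in D\big)\ \ge\ e^{-n/8}.$$

Put $l=n-m\ge n/2$, so that $R^2\le l/4$. Then

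$$\mathbb P(\|\xi\|\le R)\le e^{3l/8}\,\mathbb E\,e^{-3\|\xi\|^2/2}=e^{3l/8}\,2^{-l}<e^{-l/4}\le e^{-n/8}.$$

Some $\xi\in T$ therefore satisfies $|\xi^\top d|\le s_d$ for all $d\in D$ and has $\|\xi\|>R$. For $u=\xi/\|\xi\|$ and every $d\in D$,

$$u^\top d<\kappa+\frac{\|Wd\|}{3\sqrt n\,\epsilon}\le\kappa+\frac{\operatorname{dist}(d,T)}{\epsilon}.$$

This contradicts the definition of $\kappa$. $\square$

### 4.2 A matching construction

Independent uniform directions do not attain (9) as $\epsilon\to0$. The caps in the first paragraph of the proof would have independent uniform centers, and by the coupon collector's bound a covering would take order $\epsilon^{-m}\log(1/\epsilon)$ of them.

Instead, we choose a few subspaces of dimension $m+1$ at random and place a net in each. Unions of a few subspaces are also used to build blocking sets in finite geometry [12]. Over the reals, their conditioning must be controlled as well.

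**Lemma 4.1** *Let $s=m+1$, $\beta=e^{-2s}$, and $N=\lceil80s^2n/\beta\rceil$. Let $U_1,\dots,U_N$ be independent $n\times s$ standard Gaussian matrices. With probability at least $1-2e^{-s^2n}$, for every $s\times n$ matrix $A$ with orthonormal rows there is a $j$ such that $AU_j$ is invertible and*

$$\|U_j\|\le5\sqrt n,\qquad\|AU_j\|\le6\sqrt s,\qquad\|(AU_j)^{-1}e_1\|\le2/\sqrt s.\tag{10}$$

**Proof.** Call $j$ *good* for $A$ if $B=AU_j$ is invertible and

$$\|B^{-1}e_1\|\le1/\sqrt s,\qquad\|B^{-1}\|\le\beta^{-2},\qquad\|B\|\le5\sqrt s,\qquad\|U_j\|\le5\sqrt n.$$

For fixed $A$, the matrix $B$ is standard Gaussian. The number $1/\|B^{-1}e_i\|$ is the distance from row $i$ to the span of the other rows. It is distributed as $|\zeta|$, with $\zeta$ standard normal.

Since $s\ge2$, the first condition holds with probability

$$\mathbb P(|\zeta|\ge\sqrt s)\ge\sqrt{2/\pi}\;e^{-(\sqrt s+1)^2/2}\ge\sqrt{2/\pi}\;e^{-s-1}\ge2\beta.$$

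The second fails with probability at most $s\,\mathbb P(|\zeta|<\sqrt s\,\beta^2)\le s^{3/2}\beta^2\le\beta/4$. By (A.1), each of the last two fails with probability at most $e^{-9s/2}\le\beta/4$. Hence $j$ is good with probability at least $\beta$. By Chernoff's bound, the probability that fewer than $\beta N/2$ indices are good is at most $e^{-\beta N/8}\le e^{-10s^2n}$.

The set of matrices with orthonormal rows contains a $\beta^4$-net, in the Frobenius norm, with at most $(3\sqrt s\,\beta^{-4})^{sn}\le e^{9s^2n}$ elements. By a union bound and (A.1), the following two statements hold with the stated probability. Every element of the net has at least $\beta N/2$ good indices, and $\|[U_1\ \cdots\ U_N]\|\le3\sqrt{sN}$.

Given any $A$, let $A'$ be a nearest element of the net. Then

$$\sum_{j=1}^N\|(A-A')U_j\|_F^2\le9sN\beta^8.$$

For some $j$ that is good for $A'$, the matrix $E=(A-A')U_j$ thus satisfies $\|E\|^2\le18s\beta^7\le\beta^4/4$. With $B=A'U_j$ we get $\|B^{-1}E\|\le1/2$, so $AU_j=B(I+B^{-1}E)$ is invertible. Moreover, $\|(AU_j)^{-1}e_1\|\le2\|B^{-1}e_1\|$ and $\|AU_j\|\le\|B\|+\|E\|$. This proves (10). $\square$

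**Theorem 4.2** *There is an absolute constant $C_1$ such that, for every $\epsilon\in(0,1]$, some $D\subset\mathbb S$ satisfies*

$$|D|\le n\,(C_1/\epsilon)^m\qquad\text{and}\qquad\operatorname{cm}_{m,\epsilon}(D)\ge\frac1{20}\sqrt{\frac{m+1}{n}}.$$

**Proof.** Fix matrices $U_j$ with the property in Lemma 4.1. Let $Y$ be an $(\epsilon/48)$-net of the unit sphere of $\mathbb R^s$ with $|Y|\le2s(1+96/\epsilon)^m$. Let $D$ consist of the nonzero vectors $U_jy$, $y\in Y$, normalized. The bound on $|D|$ follows from $|D|\le N|Y|$ and $s\le2m$.

Given $T$ and $u$, let $A$ have first row $u^\top$, followed by an orthonormal basis of $T^\perp$. Take $j$ as in (10), and let $y_*$ be the normalization of $(AU_j)^{-1}e_1$. Then $AU_jy_*=te_1$ with $t\ge\sqrt s/2$.

If $\|y-y_*\|\le\epsilon/48$ and $v=U_jy$, then $\|Av-te_1\|\le\epsilon\sqrt s/8$. Consequently,

$$u^\top v-\frac{\operatorname{dist}(v,T)}{\epsilon}\ \ge\ \frac{\sqrt s}{2}-\frac{\sqrt s}{8}-\frac{\sqrt s}{8}=\frac{\sqrt s}{4}.\tag{11}$$

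Choose such a $y$ in $Y$, and divide by $\|v\|\le5\sqrt n$. $\square$

The same matrices $U_j$ serve for all $\epsilon$. By (9), both the size and the cosine measure in Theorem 4.2 are optimal up to the values of the absolute constants.

A *slice* is the intersection of two open hemispheres of $\mathbb S$.

**Corollary 4.1** *For $n\ge2$ and $0<\delta\le1/4$, the least number of points meeting every slice of relative area $\delta$ lies between two positive absolute multiples of $n/\delta$.*

**Proof.** These slices are the sets $\{d\in\mathbb S:|w^\top d|<\epsilon\,u^\top d\}$, where $u,w$ are orthonormal and $\epsilon=\tan(\pi\delta)\in[\pi\delta,4\delta]$. A finite set meets all of them exactly when $\operatorname{cm}_{1,\epsilon}(D)>0$. Apply Theorems 4.1 and 4.2. $\square$

## 5 Particularization to Lipschitz gradients

Assume now that $\nabla f$ and the $\nabla c_i$ are Lipschitz continuous on $\mathbb R^n$, with constants $L_f$ and $L_i$, and that $\|\nabla c_i\|\le\Lambda$ for some $\Lambda>0$. Put $L_M=L_f+\mu\sum_iL_i$.

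Call $\lambda\in[0,\mu]^{\mathcal I}$ *admissible* at $(x,\alpha)$ if $\lambda_i=0$ whenever $c_i(x)<-\Lambda\alpha$ and $\lambda_i=\mu$ whenever $c_i(x)>\Lambda\alpha$. We measure stationarity of the merit function by

$$\sigma(x,\alpha)=\min\Big\{\big\|\nabla f(x)+\sum_i\lambda_i\nabla c_i(x)\big\|:\ \lambda\text{ admissible}\Big\}.$$

When no constraint is violated by more than $\Lambda\alpha$, this is an approximate KKT residual for (1).

**Theorem 5.1** *(i) Let $\operatorname{cm}_{m,\epsilon}(D)\ge\kappa>0$, and assume that at most $m$ indices satisfy $|c_i(x)|\le\Lambda\alpha$. If the poll $(x,\alpha,D)$ fails, then*

$$\sigma(x,\alpha)\le\max\left\{m\mu\Lambda\,\epsilon,\ \frac1\kappa\left(\frac{L_M\alpha}{2}+\frac{\rho(\alpha)}{\alpha}\right)\right\}.$$

*(ii) If $|D|<(n/48)(9\epsilon)^{-m}$, there is a strictly convex quadratic program with $m$ constraints, whose gradients are orthonormal, with the following property. The origin is feasible, and for every $\alpha>0$ the poll $(0,\alpha,D)$ fails although $\sigma(0,\alpha)\ge\mu\epsilon/2$.*

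**Proof.** (i) Let $\Gamma$ be the set of vectors $\nabla f(x)+\sum_i\lambda_i\nabla c_i(x)$ with $\lambda$ admissible. It is compact and convex, with affine dimension at most $m$ and diameter at most $m\mu\Lambda$.

Given $d\in D$, set $\lambda_i=\mu$ if $c_i(x+\alpha d)>0$ and $\lambda_i=0$ otherwise. This choice is admissible. The function $f+\sum_i\lambda_ic_i$ equals $M$ at $x+\alpha d$ and is at most $M$ at $x$. Its Taylor bound and (4) give

$$\max_{z\in\Gamma}z^\top d\ \ge\ -\frac{L_M\alpha}{2}-\frac{\rho(\alpha)}{\alpha}\qquad\text{for all } d\in D.\tag{12}$$

Suppose that $\sigma=\sigma(x,\alpha)>m\mu\Lambda\epsilon$. Let $z_*$ be the element of least norm in $\Gamma$, and put $u=-z_*/\sigma$. The space $\operatorname{span}(\Gamma)\cap u^\perp$ has dimension at most $m$. Enlarge it within $u^\perp$ to dimension $m$, and let $T$ be its orthogonal complement.

Each $z\in\Gamma$ can be written as $(z^\top u)u+z'$, where $z^\top u\le-\sigma$, $z'\in T^\perp$, and $\|z'\|\le\|z-z_*\|\le m\mu\Lambda$. Let $d$ attain the maximum in (8) for this $T$ and $u$. Then $u^\top d>0$, and for all $z\in\Gamma$,

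$$z^\top d\le-\sigma\,u^\top d+m\mu\Lambda\operatorname{dist}(d,T)\le-\sigma\kappa.$$

Together with (12), this proves (i).

(ii) By Theorem 4.1 there are $T$ and $u$ with $\operatorname{dist}(d,T)\ge\epsilon\,u^\top d$ for all $d\in D$. Let $w_1,\dots,w_m$ be an orthonormal basis of $T^\perp$, and take

$$c_i(x)=w_i^\top x,\qquad f(x)=-\frac\mu2\Big(\epsilon u+\sum_iw_i\Big)^\top x+\frac12\|x\|^2.$$

Then $M(x)=\frac\mu2\big(\sum_i|w_i^\top x|-\epsilon u^\top x\big)+\frac12\|x\|^2$, which is positive at every poll point $\alpha d$. At the origin, every element of $\Gamma$ has component $-\mu\epsilon/2$ along $u$. $\square$

Thus, for fixed $m$ and $\mu$ and for $\Lambda=1$, the order $n\epsilon^{-m}$ is necessary and sufficient for a failed poll with a small enough step to certify a residual of order $\epsilon$. A deterministic complexity bound follows for direct search on $M$ without a restoration phase.

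**Corollary 5.1** *Assume in addition that $|\mathcal I|=m$ and that $f$ is bounded below. Given $\delta\in(0,1]$, take $D$ from Theorem 4.2 with $\epsilon=\min\{1,\delta/(m\mu\Lambda)\}$. Let $\rho(\alpha)=\alpha^2$ and $\alpha_0=1$. At each iteration, halve $\alpha$ if the poll fails, and otherwise keep $\alpha$ and move to a poll point violating (4).*

*Then a pair with $\alpha\le\delta$ and $\sigma(x,\alpha)\le\delta$ is reached within $O(n\delta^{-2})$ iterations and $O(n^2\delta^{-m-2})$ evaluations. The constants depend only on $m$, $\mu$, $\Lambda$, $L_M$, and $M(x_0)-\inf M$.*

**Proof.** Let $\bar\alpha=\delta/[20\sqrt n\,(1+L_M/2)]$. By Theorem 5.1(i), the first failed poll with $\alpha\le\bar\alpha$ gives such a pair. Up to that iteration $\alpha>\bar\alpha/2$. There are therefore at most $4[M(x_0)-\inf M]/\bar\alpha^2$ moves and $2+\log_2(1/\bar\alpha)$ failures. Each iteration costs at most $|D|$ evaluations. $\square$

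Read at $m=0$, this is the bound of [27] for smooth unconstrained problems. The argument depends on the poll set through $|D|/\kappa^2$, and (9) gives $|D|/\kappa^2\ge n^2(9\epsilon)^{-m}/768$. No other poll set improves the order of this factor, which extends the result of Dodangeh, Vicente, and Zhang [11] to $m\ge1$.

## 6 Polling followed by restoration

The restoration phase of [16] also moves along poll directions, so one may ask whether it can replace missing ones. We give it as much freedom as possible. A poll step may be followed by $r$ further steps along elements of $D$, of any lengths, before the merit function is tested.

Let $N_r(\epsilon)$ be the least size of a set $D\subset\mathbb S$ such that, for all $T$ and $u$ as in (8), some vector

$$v=t_0d_0+\dots+t_rd_r,\qquad t_j\ge0,\quad d_j\in D,$$

satisfies $\operatorname{dist}(v,T)<\epsilon\,u^\top v$. For a set with fewer directions, the construction in Theorem 5.1(ii) gives a problem on which no such compound step from the origin decreases $M$. The exponent below is the one known for saturating sets in finite projective spaces [10].

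**Theorem 6.1** *There are constants $C_2,C_3>0$, depending only on $m$, such that for $0\le r\le m$ and $0<\epsilon\le1$,*

$$C_2\,\epsilon^{-\frac{m-r}{r+1}}\ \le\ N_r(\epsilon)\ \le\ C_3\,n\,\epsilon^{-\frac{m-r}{r+1}}.$$

**Proof.** Project $D$ onto a subspace $V$ of dimension $m+1$, as in the proof of Theorem 4.1. Every unit vector of $V$ must lie within $\epsilon$ of one of at most $|D|^{r+1}$ subspaces of dimension at most $r+1$. Each subspace accounts for measure $O(\epsilon^{m-r})$ on the unit sphere of $V$. This gives the lower bound.

For the upper bound, we construct a set $Y\subset\mathbb R^{m+1}$ of size $O(\epsilon^{-(m-r)/(r+1)})$ whose normalized nonnegative combinations of $r+1$ elements form an $(\epsilon/48)$-net of the unit sphere. By (11), the normalized nonzero vectors $U_jy$, $y\in Y$, then have the required property.

It suffices to treat the directions through one of the $2(m+1)$ facets of $[-1,1]^{m+1}$. Write a point of that facet as $(1,a,b)$, with $a\in[-1,1]^r$ and $b\in[-1,1]^{m-r}$. Fix a simplex with vertices $a_0,\dots,a_r$ that contains $[-1,1]^r$ in its interior. Then $a=\sum_jt_ja_j$ with $\sum_jt_j=1$ and $t_j\ge\tau$, where $\tau\in(0,1]$ depends only on $r$.

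Define $h$ by $h^{r+1}=\epsilon/(48\sqrt m)$, and let

$$B_j=h^{j+1}\mathbb Z^{m-r}\cap[-h^j/\tau,\ h^j/\tau]^{m-r},\qquad j=0,\dots,r.$$

Each $B_j$ has at most $(3/(\tau h))^{m-r}$ elements. Put in $Y$ all the points $(1,a_j,b')$ with $b'\in B_j$.

Start from $z_0=b$. Given $\|z_j\|_\infty\le h^j$, round $z_j/t_j$ toward zero to a point $b_j\in B_j$, and set $z_{j+1}=z_j-t_jb_j$. Then $\|z_{j+1}\|_\infty\le h^{j+1}$. Hence

$$\sum_{j=0}^rt_j(1,a_j,b_j)=(1,a,b-z_{r+1})$$

lies within $\epsilon/48$ of $(1,a,b)$. Both vectors have norm at least one, so normalization does not increase their distance. $\square$

A fixed finite set can thus serve all tolerances only if at least $m$ correction steps are allowed. For $r=m$ any positive spanning set will do, by Carathéodory's theorem applied to its image in $\mathbb R^{m+1}$. The upper bound counts directions rather than evaluations. It shows that suitable steps exist, and does not assert that the restoration procedure of [16] finds them.

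## 7 Concluding remarks

Positive spanning sets and dense sets are the two ends of a scale indexed by the number of active black-box constraints. For smooth data, each such constraint adds one dimension to the set of directions that must be polled, until the sphere is filled. The required sets are the same whether the constraints are handled by a barrier or by the $\ell_1$ merit function. Without unrelaxable constraints, each one multiplies the size of an optimal finite poll set by a factor of order $1/\epsilon$, while the dependence on $n$ stays linear.

The results describe what a failed poll certifies. They do not establish that the algorithm of [16] produces failed polls with vanishing step sizes when Restoration is entered infinitely often. Feasibility of a stationary point of $M$ also needs the usual exactness assumptions on $\mu$.

Several questions remain open. The sets of Theorem 4.2 come from a random draw and have large constants, so an explicit construction would be useful. We have not determined the finite bounds under unrelaxable constraints, or the dependence on $n$ in Theorem 6.1 for $0<r<m$.

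## A Tools from integral geometry and probability

Inequality (7) is trivial if $\mathcal H^m(D)=\infty$. Otherwise, $D$ splits into an $m$-rectifiable Borel set and a purely $m$-unrectifiable one. For the first part, the spherical Crofton formula [14, 3.2.48] states that (7) holds with equality.

For the second part we use the Besicovitch–Federer theorem [14, 3.3.13]. It states that a purely $m$-unrectifiable Borel set of finite $\mathcal H^m$ measure in a Euclidean space is missed by almost every affine subspace of codimension $m$. Cover $\mathbb S$ by finitely many closed caps smaller than hemispheres, and project each centrally onto the tangent hyperplane at its center. This map is bi-Lipschitz. It sends linear subspaces of codimension $m$ to affine ones and preserves null sets of subspaces. Almost every $T$ therefore misses the second part, and (7) follows.

The following standard facts are used in Section 4.

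1. If $X_1,\dots,X_l$ are centered and jointly Gaussian, then $\mathbb P(|X_i|\le s_i\text{ for all } i)\ge\prod_i\mathbb P(|X_i|\le s_i)$ (Šidák [26]). A standard normal $\zeta$ satisfies $\mathbb P(|\zeta|>s)\le e^{-s^2/2}$ for $s\ge0$.

2. An $a\times b$ matrix $X$ with independent standard normal entries satisfies [8, Theorem II.13]

$$\mathbb P\big(\|X\|>\sqrt a+\sqrt b+t\big)\le e^{-t^2/2},\qquad t\ge0.\tag{A.1}$$

3. In $N$ independent trials, each with success probability at least $\beta$, fewer than $\beta N/2$ successes occur with probability at most $e^{-\beta N/8}$ (Chernoff's bound).

4. By volume comparison, a subset of a ball of radius $R$ in $\mathbb R^l$ contains a $\delta$-net of itself with at most $(1+2R/\delta)^l$ points. For the unit sphere of $\mathbb R^l$, $2l(1+2/\delta)^{l-1}$ points suffice.
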